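# Worst-Case Settling Time of the Fixed-Time LCA: Exponential for Unnormalized Dictionaries, at Least Nearly Linear for Normalized Ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fixed-time system of Ren et al. is designed to accelerate the locally competitive algorithm (LCA) by passing each residual through two signed powers, with exponents $0<\alpha<1<\beta$. We show that it can be far slower than the LCA, even on strongly convex problems. For fixed exponents and threshold, its worst-case settling time over unnormalized dictionaries with $N$ columns and $\Phi^T\Phi\succeq I$ is $2^{\Theta(N)}$. For $\mu\le1/2$ and large $\mu N$, we also construct dictionaries with unit-norm columns, coherence at most $\mu$ and $\Phi^T\Phi\succeq(1-\mu)I$. On these, its relative error remains at least $1/2$ for a time of order $\mu N/\ln^2(\mu N)$, while that of the LCA is at most $3e^{-t/2}$. Both lower bounds are uniform in $\beta$. The examples have large spectral norm and start from chosen states with zero output.

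*Keywords:* Sparse Recovery, Dynamical System, Settling Time, Lower Bound

## 1. Introduction

In sparse recovery, a signal is estimated from measurements $y\in\mathbb R^M$ taken with a dictionary $\Phi\in\mathbb R^{M\times N}$. A standard estimate is a minimizer $a^*$ of

$$V(a)=\tfrac12\|y-\Phi a\|^2+\lambda\|a\|_1,\qquad\lambda>0,\tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. Analog solvers obtain $a^*$ as the steady state of a network, so their cost is the time the network needs to settle.

### 1.1. From the LCA to Fixed-Time Convergence

Let $u\in\mathbb R^N$ be the state, and let $a=H_\lambda(u)=\operatorname{sign}(u)(|u|-\lambda)_+$ be the output. Its support $\Gamma$ is the active set. Put $A=\Phi^T\Phi$ and $E=A-I$. The LCA [1, 2] is

$$\dot u=-F,\qquad F=u+Ea-\Phi^Ty.\tag{2}$$

If $A\succeq\sigma I$ with $\sigma>0$, it contracts at a rate independent of $N$ and $\|\Phi\|$ [3].

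Yu, Zheng and Barbot [4] applied the signed power $\lceil r\rfloor^\alpha=|r|^\alpha\operatorname{sign}(r)$ to each entry of $F$. Ren et al. [5] added a second power:

$$\dot u=-\psi(F),\qquad\psi(r)=\lceil r\rfloor^\alpha+\lceil r\rfloor^\beta,\qquad0<\alpha<1<\beta.\tag{3}$$

They assume

$$(1-\delta)\|x\|^2\le\|\Phi x\|^2\le(1+\delta)\|x\|^2\tag{4}$$

on the visited active sets, and they state the settling-time estimate

$$T_{\max}=\frac{1+2\mu\kappa N}{1-\delta}\Big(\frac1{1-\alpha}+\frac{N^{(\beta-1)/2}}{\beta-1}\Big).\tag{5}$$

Here $\mu$ is the coherence, equal to $\max_{i\ne k}|A_{ik}|$ for unit-norm columns, and $\kappa$ is a constant taken along the trajectory. They report that (3) outperforms the LCA in their simulations. The later designs [6, 7] instead rescale the whole residual by powers of its norm.

### 1.2. From Upper Bounds to Lower Bounds

Since $|\psi(r)|\ge|r|$, every neuron of (3) reacts at least as quickly as its LCA counterpart. One might therefore expect strong convexity alone to make (3) fast, with no need for the upper inequality in (4) or the factor $\mu N$ in (5). We show that this is false.

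Our contributions are the following.

(i) The lower inequality in (4) alone bounds the settling time, by a quantity exponential in $N$. The bound is polynomial in $N$ for unit-norm columns with $A\succeq\sigma I$ (Theorem 1).

(ii) For unnormalized dictionaries, exponential time does occur, even with $A\succeq I$ (Theorem 2).

(iii) For unit-norm columns with $A\succeq(1-\mu)I$, a factor $\mu N$ is necessary up to logarithms. The LCA reaches any fixed relative accuracy on the same examples in bounded time (Theorem 3).

The examples violate the upper inequality in (4). They limit extensions of the theorem of [5] and do not contradict it.

The closest earlier lower bounds known to us are the exponential transients of symmetric networks found by Haken and Luby [8] and by Šíma and Orponen [9]. We borrow from this line of work the idea of a counter with rapidly graded weights. Those networks have nonconvex energies, whereas ours is strongly convex. Our delay comes from the rectification of an oscillating input by a nonlinearity, an effect familiar from dither and ratchets [10, 11].

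Section 2 proves the upper bounds. Section 3 develops the delay mechanism, Section 4 constructs the examples, and Section 5 concludes.

## 2. Upper Bounds on the Settling Time

### 2.1. Preliminaries

**Definition 1.** *The settling time of a solution of (3) is $T=\inf\{t:F(u(t))=0\}$.*

Because $\psi$ is not Lipschitz, we do not assume that solutions are unique. We write $x_\Gamma$ for $x$ with its entries outside $\Gamma$ set to zero.

**Lemma 1.** *Solutions of (3) exist for all $t\ge0$ and are constant after $T$. Moreover, $F\in\partial V(a)$, and almost everywhere*

$$\dot V=-F_\Gamma^T\psi(F_\Gamma),\qquad\dot F=-\psi(F)-E\psi(F_\Gamma).\tag{6}$$

*Proof.* We have $u-a\in\lambda\partial\|a\|_1$, so $F\in\partial V(a)$. Almost everywhere $\dot a=-\psi(F_\Gamma)$, which gives (6). Thus $V$ is nonincreasing, so $a$ and $u$ are bounded. Once $F=0$, the value $V$ is minimal and stays constant. Then $F_\Gamma=0$ almost everywhere and $\dot F=-\psi(F)$, so $F$ stays zero. ∎

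Put $\varsigma(x)=\max\{x^\alpha,\,x,\,N^{(1-\beta)/2}x^\beta\}$. Comparison of $\ell_p$ norms and the inequality $|\psi(r_i)|\ge|r_i|$ give, for $r\in\mathbb R^N$,

$$r^T\psi(r)\ge\|r\|\varsigma(\|r\|),\qquad\int_0^\infty\frac{dx}{\varsigma(x)}\le L_N:=\frac1{1-\alpha}+\frac{\ln N}2+\frac1{\beta-1}.\tag{7}$$

The integral is estimated by splitting it at $1$ and $\sqrt N$.

For the LCA we use a standard Bregman function; compare [12].

**Lemma 2.** *If $A\succeq\frac12I$, the solutions of (2) satisfy $\|a(t)-a^*\|^2\le2B(0)e^{-t}$, where*

$$B=\tfrac12\|a-a^*\|^2+\big(\lambda\|a^*\|_1-(u-a)^Ta^*\big).$$

*Proof.* Let $p=u-a$ and $p^*=\Phi^T(y-\Phi a^*)\in\lambda\partial\|a^*\|_1$. Up to a constant, $B=\frac12\|H_\lambda(u)\|^2-u^Ta^*$. Hence

$$\dot B=-(a-a^*)^TF=-\|\Phi(a-a^*)\|^2-(\lambda\|a\|_1-a^Tp^*)-(\lambda\|a^*\|_1-p^Ta^*).$$

Both brackets are nonnegative, so $\dot B\le-B$ and $B\ge\frac12\|a-a^*\|^2$. ∎

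### 2.2. Convergence Analysis

**Theorem 1.** *Let $0<\sigma\le1$, and consider a solution of (3).*

*1) Suppose $\|\Phi x\|^2\ge\sigma\|x\|^2$ for every $x$ supported on a visited active set. Then $T\le2QL_N/\sigma$, where $Q\le3^N$ is the number of distinct sign patterns of $a(t)$.*

*2) Suppose $A\succeq\sigma I$, the columns have unit norm, and the coherence is at most $\mu$. Then $T\le2(2+2\mu N)^{1+1/\alpha}L_N/\sigma$.*

*Proof.* 1) Fix a visited pattern. On it, $V$ agrees with a quadratic in the active variables whose Hessian is at least $\sigma I$ and whose gradient is $F_\Gamma$. Let $V_0$ be the unconstrained minimum of this quadratic. Whenever the pattern occurs,

$$0\le2\sigma(V-V_0)\le\|F_\Gamma\|^2.$$

The function $x=\sqrt{2\sigma(V-V_0)_+}$ never increases. When the pattern occurs and $x>0$, (6) and (7) give $\dot x\le-\sigma\varsigma(x)$. These times have total measure at most $L_N/\sigma$, however often the pattern is revisited.

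The times with $V=V_0$ form an interval on which $\dot F=-\psi(F)$. The part of this interval before $T$ has length at most $L_N$. Summing over the patterns proves the claim.

2) Put $\Lambda=1+\mu N$ and $K=\Lambda(2\Lambda)^{1/\alpha}$. For $x,z\ge0$,

$$x\psi(z)\le\frac{x\psi(x)}{2\Lambda}+(2\Lambda)^{1/\alpha}z\psi(z).$$

Indeed, either $x\le(2\Lambda)^{1/\alpha}z$ or $\psi(z)\le\psi(x)/(2\Lambda)$. The absolute row and column sums of $E$ are at most $\Lambda$. By (6), the function $U=\frac12\|F\|^2+K(V-V(a^*))$ therefore satisfies $\dot U\le-\frac12F^T\psi(F)$.

Strong convexity gives $V-V(a^*)\le\|F\|^2/(2\sigma)$, so $x=\sqrt{\sigma U/K}\le\|F\|$. Thus $\dot x\le-\sigma\varsigma(x)/(4K)$, and $T\le4KL_N/\sigma$. ∎

**Remark 1.** *If (4) holds on all of $\mathbb R^N$ with $\delta<1$, then $T\le(1+\beta)L_N/(1-\delta)$.* To see this, note that $U=\sum_i\int_0^{F_i}\psi$ satisfies $\dot U\le-(1-\delta)\|\psi(F)\|^2$. Define $x$ by $U=x\varsigma(x)$. From $U\le\|F\|\|\psi(F)\|$ and (7) we get $\|\psi(F)\|\ge\varsigma(x)$, so $(1+\beta)\dot x\le-(1-\delta)\varsigma(x)$. Slow examples must therefore lie outside this case.

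## 3. Holding Neurons below the Threshold

### 3.1. Rescaled System

Given a symmetric $E\succ-I$, a vector $d$ and $0<\rho\le\min\{\lambda/10,1/20\}$, choose

$$\Phi=(I+E)^{1/2},\qquad\Phi^Ty=\lambda\mathbf1+\rho d,\qquad u=\lambda\mathbf1+\rho v.$$

Measure time in units of $\rho^{1-\alpha}$. As long as all entries of $v$ exceed $-20$, we have $a=\rho v_+$, and (3) becomes

$$\dot v=\varphi(d-v-Ev_+),\qquad\varphi(r)=\rho^{-\alpha}\psi(\rho r).\tag{8}$$

All trajectories constructed below stay in this range. The function $\varphi$ is odd, continuous and increasing. For every $\beta>1$,

$$\varphi(r)\ge r^\alpha\quad(r\ge0),\qquad\varphi(r)\le r^\alpha+\rho^{1-\alpha}r\quad(0\le r\le1/\rho).\tag{9}$$

In particular, $\varphi\le2$ on $[0,1]$ and $\varphi(r)\le2r$ on $[1,20]$.

We use three facts about the scalar equation $\dot v=\varphi(w-v)$ with input $w$.

- **Comparison.** The right side decreases in $v$. Solutions are therefore unique, and they depend monotonically and continuously on the input and initial state.
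- **Settling.** A constant input at distance $x$ is reached within time $x^{1-\alpha}/(1-\alpha)$.
- **Tracking.** Let $|w-w_0|\le e$, where $w_0$ is $L$-Lipschitz. Then the bound $|v-w_0|\le e+L^{1/\alpha}$ persists once it holds, because outside this band $v$ moves toward $w_0$ with speed at least $L$.

*Free motion* means motion with $w=1$. It takes a state from $-1$ to $0$ in time

$$\Delta=\int_1^2\frac{dr}{\varphi(r)}\in[1/4,1].$$

### 3.2. Steering by Zero-Sum Pulses

A *triple* is a group of three neurons. The next lemma says that a triple can be moved at will below the threshold, although its average input is always above the threshold. Fix $\tau=1/2000$.

**Lemma 3.** *There is a positive multiple $R$ of $3$, depending only on $\alpha$, such that for every $\iota>0$ there are $\rho_0,G_0>0$, depending only on $\alpha$ and $\iota$, with the following property.*

*Let $\rho\le\rho_0$ and $p,p'\in[-15,-1/6]$. Let $f_1,\dots,f_R:[0,\tau]\to[0,1]$ be piecewise continuous, supported in successive nonoverlapping intervals, with $\int f_r^\alpha\ge\iota$. Then there is $G\in\mathbb R^{3\times R}$, with zero column sums and entries bounded by $G_0$, such that the solution of*

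$$\dot v=\varphi(\mathbf1-v+Gf(t)),\qquad v(0)=p\mathbf1,$$

*stays in $[-16,-1/12]^3$ and ends at $v(\tau)=p'\mathbf1$.*

*Proof.* The $3\times3$ matrix $W=\mathbf1\mathbf1^T-(1+2^\alpha)I$ has eigenvalues $2-2^\alpha$ and $-(1+2^\alpha)$, so it is invertible. Let

$$Z=\{z:\|z-(p'-p)\mathbf1\|_\infty\le1/36\}.$$

For $z\in Z$, put $s=(3/R)W^{-1}z$. Since $\|z\|_\infty\le15$, we can fix $R$ so that $6\|s\|_\infty\le1/36$.

For $r\equiv b\pmod3$ with $b\in\{1,2,3\}$, take column $r$ of $G$ to be

$$\Big\lceil s_b\Big/\!\int f_r^\alpha\Big\rfloor^{1/\alpha}(\mathbf1-3e_b).$$

Its sum is zero, and its entries are bounded by some $G_0(\alpha,\iota)$.

Consider $\hat v(t)=p\mathbf1+\int_0^t\lceil Gf\rfloor^\alpha$. Pulse $r$ moves $\hat v$ by $s_bWe_b$, so each group of three pulses moves it by $3z/R$. Hence $\hat v(\tau)=p\mathbf1+z$, and every coordinate stays within $2/36$ of the segment between $p$ and $p'$.

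Choose $\rho_0$ with $\rho_0^{1-\alpha}(G_0+17)\le1$. We use (9) and $|\lceil x+x'\rfloor^\alpha-\lceil x\rfloor^\alpha|\le2|x'|^\alpha$. While $v\in[-16,0]^3$, they give $\|\dot v-\dot{\hat v}\|_\infty\le35$. Consequently $\|v-\hat v\|_\infty\le35\tau<1/36$, and $v$ stays in the asserted range.

The continuous map $z\mapsto z+p'\mathbf1-v(\tau)$ thus sends $Z$ into itself. A fixed point, which exists by Brouwer's theorem, gives the required $G$. ∎

**Remark 2.** *For $\alpha=1$ the matrix $W$ is singular.* In the LCA, zero-sum pulses have no effect on the mean of a triple.

## 4. Examples and Results

In both examples, each triple that crosses the threshold triggers pulses that delay the others. The small constants $\theta$ and $\epsilon$ are chosen separately in the two constructions.

### 4.1. Unnormalized Dictionaries

**Theorem 2.** *Fix $\alpha\in(0,1)$ and $\lambda>0$. There are $c>0$ and $N_0$ such that the following holds for all $\beta>1$ and $N\ge N_0$. There exist $\Phi\in\mathbb R^{N\times N}$ with $\Phi^T\Phi\succeq I$, data $y$, and an initial state with $a(0)=0$, for which every solution of (3) has $T\ge2^{cN}$.*

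Together with Theorem 1, this shows that the worst-case settling time over $\Phi^T\Phi\succeq I$ is $2^{\Theta(N)}$ for fixed $\alpha,\beta,\lambda$.

*Proof.* We build an ideal $n$-bit counter and then approximate it by (8).

*1) The circuit.* An ideal unit has a state $v\le0$ and an input $w$. It is *on* when $v=0$ and $w>0$; its state then remains $0$ and its output is $w$. Otherwise its output is $0$ and $\dot v=\varphi(w-v)$.

For $j=1,\dots,n$, use the following nodes. Each bit is a triple, and every other node is a single unit.

| Node | Input | Output |
|---|---|---|
| bit $j$ | $(1-SP_j)\mathbf1+Gf^{(j)}$ | $X_j$ (mean over the triple) |
| copy $j$ | $\theta(2X_j-1)$ | $\theta X_j'$ |
| carry $j$, for $j\ge2$ | $\frac\epsilon n\big[1-2\sum_{k<j}(1-X_k)\big]$ | $\frac\epsilon nY_j$ |
| delay $(j,r)$, for $j\ge2$, $0\le r\le R$ | $\epsilon\big[1-(r+2)(P_0+X_j+Y_j)\big]$ | $\epsilon D_{j,r}$ |

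Here

$$P_j=\sum_{k>j}(X_k-X_k'),\qquad f^{(j)}_r=D_{j,r-1}-D_{j,r},\qquad f^{(1)}=0.$$

Choose $\theta,\epsilon>0$, depending only on $\alpha$, with

$$\frac{(2\theta)^{1-\alpha}}{1-\alpha}\le\tau,\qquad\frac{((3R+6)\epsilon)^{1-\alpha}}{1-\alpha}<\frac\theta2.$$

A copy whose bit is off settles at $-\theta$ within time $\tau$. From there, it switches on after its bit with lag $\tau_1=\int_\theta^{2\theta}dr/\varphi(r)\in[\theta/2,\tau]$. A carry or delay with constant input settles or switches on in time less than $\tau_1$.

Suppose the delays of a bit start at $-(r+1)\epsilon$ with input $\epsilon$. They switch on at the times $\int_\epsilon^{(r+2)\epsilon}dx/\varphi(x)<\tau$. The functions $f^{(j)}_r$ are then indicators of successive intervals, each of length at least $\epsilon/2$. Fix $\rho$ so that Lemma 3 applies with $\iota=\epsilon/2$.

Let $p'$ be the state from which free motion reaches $-1$ in time $\Delta+\tau_1-\tau\in(0,1]$. Since $\int_2^{16}dr/(2r)>1$, we have $p'\in[-15,-1]$. Let $G$ steer from $-1$ to $p'$. Finally, choose $S\ge3$ so that the input $1-S$ takes a state from $0$ to $-1$ in time $\tau_1$. This is possible because that time equals $\Delta$ at $S=3$ and tends to zero as $S\to\infty$.

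*2) The circuit counts.* Divide time into periods of length $\Delta+\tau_1$. At the start of a period, let $\ell$ be the lowest bit that is off. We maintain three properties:

- Each bit either has $X_j=X_j'=1$, or has $X_j=X_j'=0$ and all three states equal to $-1$.
- $Y_j=1$ for $2\le j\le\ell$, and $Y_j=0$ otherwise.
- For each off bit $j>\ell$, delay $(j,r)$ is at $-(r+1)\epsilon$.

They hold initially if the bits start at $-1$, the copies at $-\theta$, the carries at $-\epsilon$, and the delays at $-(r+1)\epsilon$.

During a period, each off bit $j>\ell$ receives the pulses and is steered to $p'$. It then moves freely and is back at $-1$ when the period ends. The delays of all other bits have negative inputs. Thus bit $\ell$ moves freely and switches on at time $\Delta$.

For the remaining time $\tau_1$, we have $P_j=1$ for $0\le j<\ell$. The lower bits and their copies switch off at once, and those bits return to $-1$. All active delays switch off simultaneously, producing no pulse. The carries take their new values. Every bit to be steered in the next period has $P_0=1$ and $X_j=Y_j=0$ throughout this time, so its delays settle at the required states.

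The three properties are restored, and the binary count has increased by one. We follow this trajectory for $2^n-1$ periods.

Just before any time at which bit $j\ge2$ has state $0$, either $Y_j$ or $X_j$ equals $1$, so its delays have negative inputs. By compactness, there is $\gamma\in(0,1/3)$ such that, at every time and for every $j\ge2$,

$$\text{all states of bit }j\text{ are}\le-3\gamma,\quad\text{or all states of its delays are}\le-3\gamma.\tag{10}$$

*3) A symmetric realization.* Number the nodes $1,\dots,m$ in the order bit $n$, copy $n$, …, bit $1$, copy $1$, carries, delays. Apart from the pulses, node $i$ has an input of the form

$$w_i=d_i+\sum_{k<i}g_{ik}o_k,$$

where $o_k$ is the output of node $k$. Give every neuron of node $i$ the bias $d_i$.

For a vector $z$ indexed by neurons, let $\bar z_i$ be its mean on node $i$, whose size is $n_i\in\{1,3\}$. Let $z^{(j)}$ be its part on bit $j$, and let $\Pi$ subtract the mean of a triple. For a large $K$, put $o_i=K^i\bar z_i$, and compute $f^{(j)}$ from these outputs. Define the symmetric matrix $E$ by

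$$\tfrac12z^TEz=\sum_in_i\bar z_i\Big(\tfrac12o_i-\sum_{k<i}g_{ik}o_k\Big)+\sum_j\Big(\tfrac12K^{m+1}\|\Pi z^{(j)}\|^2-(\Pi z^{(j)})^TGf^{(j)}\Big).$$

In the coordinates $K^{i/2}\bar z_i$ and $K^{(m+1)/2}\Pi z^{(j)}$, every cross term has coefficient $O(K^{-1/2})$. Hence $E\succeq0$ for large $K$.

Take $z=v_+$ and $q_j=K^{m+1}\Pi z^{(j)}$. Since $\Pi G=G$, system (8) reads, for single units and bits respectively,

$$\dot v=\varphi(w_i+e_i-o_i-v),\qquad\dot v^{(j)}=\varphi\big((w_i+e_i-o_i)\mathbf1+Gf^{(j)}-q_j-v^{(j)}\big).\tag{11}$$

The terms $e_i$ collect the reverse couplings. They satisfy $|e_i|\le CK^{-1}\max_{k,j}\{o_k,\|q_j\|\}$, with $C$ independent of $K$.

*4) A priori bounds.* For each $K$, take any solution with the ideal initial state. Stop it at the first time $t_K$ at which its $\ell_\infty$ distance from the ideal state reaches $\gamma$, some $|e_i|$ reaches $1$, or the last period ends. By (10), until $t_K$ a bit with a nonnegative member receives no pulses.

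For the largest and smallest members of a bit at node $i$, we have

$$o_i+(q_j)_{\max}\ge K^i(v_{\max})_+,\qquad o_i+(q_j)_{\min}\le K^i(v_{\min})_+.\tag{12}$$

Thus the largest state of any node $i$ decreases whenever $K^iv_{\max}>\sup|w_i|+1$. Induction on $i$ bounds all outputs independently of $K$.

Next consider the spread $\omega=(v_{\max})_+-(v_{\min})_+$ of a bit. It does not increase while all three members are positive. Otherwise $(q_j)_{\max}\ge K^{m+1}\omega/3$, and the largest member decreases if this exceeds $\sup|w_i|+1$. Hence $q_j$ is bounded too. It follows that $e_i=O(1/K)$ and that all velocities are bounded on $[0,t_K]$.

*5) Passage to the limit.* First consider

$$\dot v=\varphi(w-v-K^iv_+),\tag{13}$$

with constant $w$ and bounded initial output $K^iv_+$. While $v<0$, this is the ideal equation. While $v>0$, the variable $x=(K^i+1)v$ obeys $\dot x=(K^i+1)\varphi(w-x)$ and reaches $w_+$ in time $O(1/K)$.

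Take an interval in whose interior the ideal unit is either always on or always negative. If the initial states converge, then the states converge uniformly as $K\to\infty$, and the outputs converge uniformly away from the endpoints.

The same holds for bounded inputs that converge to $w$ uniformly away from the endpoints. To see this, remove a length $\eta$ at each end, where the state moves by $O(\eta)$. On the rest, compare with the constant inputs $w\pm\eta$. Let $K\to\infty$ and then $\eta\to0$.

Now partition the ideal trajectory into finitely many such intervals, with constant inputs in their interiors. Refine the partition so that, for each $j\ge2$, one alternative of (10) holds throughout each interval with $-2\gamma$ in place of $-3\gamma$. Treat the intervals successively, up to $t_K$, and within each interval treat the nodes in order:

- A single unit obeys (13), with an input whose convergence is already known.
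- A bit satisfying the first alternative has output zero, as in the ideal circuit.
- Any other bit receives no pulses. By (12), its largest member is a subsolution of (13) and its smallest member is a supersolution. Its states and output therefore converge.

All outputs now converge on the interval. The states of the bits in the second case then converge by scalar comparison.

Thus the distance from the ideal state tends to zero uniformly on $[0,t_K]$. Since the solutions were chosen arbitrarily, for large $K$ every solution stays within $\gamma$ of the ideal state through the last period.

Bit $1$ still moves in that period, so $T\ge\rho^{1-\alpha}(2^n-2)/4$ in the original time units. At most $(R+6)n$ neurons are used. Take $n=\lfloor N/(R+6)\rfloor$, and add uncoupled neurons with $d=v=-1$. ∎

### 4.2. Normalized Dictionaries

**Theorem 3.** *Fix $\alpha\in(0,1)$ and $\lambda>0$. There are $c,C>0$ such that the following holds whenever $\beta>1$, $0<\mu\le1/2$ and $\mu N\ge C$. There exist $\Phi\in\mathbb R^{N\times N}$ with unit-norm columns, coherence at most $\mu$ and $\Phi^T\Phi\succeq(1-\mu)I$, data $y$ with $a^*\ne0$, and an initial state with $a(0)=0$, such that:*

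*1) every solution of (3) satisfies $\|a(t)-a^*\|\ge\frac12\|a^*\|$ for $0\le t\le c\,\mu N/\ln^2(\mu N)$;*

*2) the LCA, started at the same state, satisfies $\|a(t)-a^*\|\le3e^{-t/2}\|a^*\|$ for all $t\ge0$.*

Rapidly growing weights are no longer available, so we use a chain of identical *stages*. Put

$$\theta=\frac{\tau}{16R},\qquad c_r=(3r-1)\theta,\qquad\chi_r(\xi)=\theta-|\xi-c_r|.$$

A stage consists of a triple and units $s_r,h_r$ for $1\le r\le R$. Their biases are $1$, $-\epsilon c_r$ and $\epsilon^2(\theta-c_r)$, respectively. The symmetric matrix $E^{\rm loc}$ of a stage has diagonal entries $R\epsilon$. Its other nonzero entries are:

- $-\epsilon/3$ between $s_r$ and each member of the triple;
- $-\epsilon^2/3$ between $h_r$ and each member of the triple;
- $2\epsilon$ between $s_r$ and $h_r$.

For $\epsilon\le1$, it is diagonally dominant and hence positive semidefinite.

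**Lemma 4.** *Let $\epsilon$ be sufficiently small in terms of $\alpha$, and start $s_r,h_r$ at their biases. Suppose that, on the time interval considered:*

- *the triple is negative until a time $t_0\le\infty$, after which its members coincide and receive no outside input;*
- *the $s_r$ receive no outside input, and each $h_r$ receives an additional input of magnitude at most $3\epsilon^3$.*

*Let $\xi$ be the common positive part of the triple's states. After $t_0$, it rises to $1/2$ with speed in $[1/4,4]$ and then remains in $[1/2,3/2]$. Throughout,*

$$|s_r-\epsilon(\xi-c_r)|\le\epsilon\theta/4,\qquad|h_r-\epsilon^2\chi_r(\xi)|\le\epsilon^2\theta/4.\tag{14}$$

*Proof.* Argue as long as $\xi\le2$, $|s_r|\le3\epsilon$ and $|h_r|\le3\epsilon^2$. After $t_0$ we have $\dot\xi=\varphi(1-\xi+O(\epsilon))$. This gives the claims about $\xi$ and shows that it is $4$-Lipschitz.

The input of $s_r$ is $\epsilon(\xi-c_r)+O(\epsilon^2)$. By tracking, the first error in (14) is at most $O(\epsilon^2)+(4\epsilon)^{1/\alpha}=o(\epsilon)$. The input of $h_r$ is then

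$$\epsilon^2(\theta+\xi-c_r)-2\epsilon(s_r)_++O(\epsilon^3)=\epsilon^2\chi_r(\xi)+o(\epsilon^2).$$

Tracking makes the second error $o(\epsilon^2)$. These estimates strictly improve the assumed bounds, so they persist. ∎

By (14), all $s_r$ and $h_r$ are negative before $t_0$. Moreover, $h_r\ge0$ only when $|\xi-c_r|\le5\theta/4$. The pulses $f_r=(h_r)_+/\epsilon^2\le1$ therefore occupy successive disjoint intervals inside $(t_0,t_0+\tau)$. Each is at least $\theta/4$ for a time at least $\theta/4$, so $\int f_r^\alpha\ge\theta^2/16$.

*Proof of Theorem 3.* Fix $\rho$ so that Lemma 3 applies with $\iota=\theta^2/16$.

*1) Reference pulses.* Consider one stage whose triple has equal members and starts at $0$. Start $s_r,h_r$ at their biases, and give $h_r$ the additional input $-\epsilon(h_r)_+$.

For small $\epsilon$, the coupling has absolute row sums below $1$. The $\ell_\infty$ distance between two solutions then cannot increase, as one sees at a coordinate attaining it. The solution is thus unique, and it defines pulses $f_1,\dots,f_R$.

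Let $p$ be the state reached from $-2$ by free motion in time $\Delta$. Going on from $p$ to $0$ takes as long as going from $-2$ to $-1$, which is at least $1/6$. The speed is at least $1$, so $p\in[-2,-1/6]$. Let $G$ steer from $p$ to $-2$, and let $G'$ steer from $p$ to $-1$.

*2) Coupling the stages.* Take $n\ge2$ stages, with $n$ a power of two, and put $\nu=1+\log_2n$. We use the classical dyadic factorization of partial sums; see, for example, [13].

Let $e_J$ be orthonormal vectors indexed by the dyadic intervals of $\{1,\dots,n\}$. Partition each integer interval $I$ into at most $2\nu$ dyadic intervals, and set

$$\zeta_j=\nu^{-1/2}\sum_{J\ni j}e_J,\qquad\eta_I=\nu^{1/2}\sum_{J\text{ in the partition of }I}e_J.$$

Then $\|\zeta_j\|=1$, $\|\eta_I\|^2\le2\nu^2$ and $\langle\eta_I,\zeta_j\rangle=1_I(j)$. We take $\eta_I=0$ if $I$ contains no stage index.

Let $E^{\rm far}$ be the Gram matrix of the following vectors:

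- $0$ for each $s_r$;
- $\epsilon^{1/2}\zeta_j\otimes e_r$ for the unit $h_r$ of stage $j$;
- $-\epsilon^{-5/2}\big(\eta_{[1,k-2]}\otimes G_b+\eta_{\{k-1\}}\otimes G'_b\big)$ for member $b$ of triple $k$, where $G_b$ and $G'_b$ are rows of $G$ and $G'$.

Let $E$ be $E^{\rm far}$ plus one block $E^{\rm loc}$ for each stage. Then $E\succeq0$, and its entries are $O(\nu^2)$.

Through $E^{\rm far}$, the pulses of stage $j$ give the input $G'f$ to triple $j+1$ and $Gf$ to all later triples. They give no input to triples $k\le j$. A triple with equal outputs exerts no input through $E^{\rm far}$, because its three vectors sum to zero.

*3) Active triples stay synchronized.* Suppose triples $1,\dots,j$ are nonnegative, the later triples are negative, and no $h$-unit outside stage $j$ is positive. The stacked state $x$ of the first $j$ triples obeys

$$\dot x=\varphi(g),\qquad g=w-\Sigma x.$$

Here $w$ is constant on each triple, and $\Sigma$ is $(1+R\epsilon)I$ plus a principal block of $E^{\rm far}$. The projection $\Pi$, which subtracts the mean of each triple, commutes with $\Sigma\succ0$. Since $\varphi$ is increasing,

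$$\frac d{dt}\,\tfrac12x^T\Pi\Sigma x=-(\Pi g)^T\varphi(g)\le0.$$

Thus the equality $\Pi x=0$ is preserved.

*4) The stages fire one at a time.* Start triple $1$ at $-1$, the other triples at $-2$, and all remaining units at their biases. Put $t_j=(j-1)(\Delta+\tau)$.

We claim that at time $t_j$, triple $j$ is at $-1$ and the later triples are at $-2$. The earlier triples are positive and synchronized, and their pulses are over. Also, the hypotheses of Lemma 4 have held for every stage so far. This is clear for $j=1$. Assume it for some $j$.

As long as all $h$-units and all triples $k\ge j$ are negative, and the earlier triples are positive, step 3 and Lemma 4 apply. They keep the $h$-units and the earlier triples away from zero, while triples $k\ge j$ move freely. This situation therefore lasts until $t_j+\Delta$.

During this time, the units $s_r,h_r$ of stage $j$ have their biases as inputs. They settle there within time $O(\epsilon^{1-\alpha})<\Delta$. At $t_j+\Delta$, stage $j$ is thus exactly in the reference state, its triple has positive velocity, and all later triples are at $p$.

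Continue as long as the later triples and the $h$-units of other stages are negative, and the first $j$ triples are nonnegative. By step 3, stage $j$ obeys the reference equations and emits exactly $f$. The other $h$-units receive an additional input of magnitude at most $\epsilon^3$, so Lemma 4 keeps them negative and keeps the active triples positive. Lemma 3 keeps the later triples at or below $-1/12$. These conditions therefore last until $t_{j+1}$, when the claim holds for $j+1$.

After the last stage, the first of these two situations persists forever.

*5) Normalization.* Replace each neuron by $m=1+\lceil\max_{i,k}|E_{ik}|/\mu\rceil$ copies, with the same bias and initial state. Define $\tilde E$ to have zero diagonal, entries $E_{ik}/m$ between copies of different neurons, and entries $E_{ii}/(m-1)$ between distinct copies of neuron $i$.

On vectors that are constant on each group of copies, $\tilde E$ acts as $E$. On zero-sum vectors within group $i$, it is multiplication by $-E_{ii}/(m-1)\ge-\mu$. Hence $\Phi=(I+\tilde E)^{1/2}$ has all the required properties.

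For two copies with states $v,v'$, the arguments of $\varphi$ differ by

$$-(v-v')+\frac{E_{ii}}{m-1}(v_+-v'_+).$$

This has the sign opposite to $v-v'$. Copies therefore remain equal in every solution, and step 4 applies.

The number of neurons is $O(n\nu^2/\mu)$. We may thus take $n$ of order $\mu N/\ln^2(\mu N)$ and add uncoupled neurons with $d=v=-1$.

*6) The errors.* By Theorem 1, the solution settles, and its final output is $a^*$. At equilibrium, $\xi=1+O(\epsilon)$, $s_r=O(\epsilon)$ and $h_r<0$. Hence $a^*\ge0$, and both $\|a^*\|^2$ and $\rho\|a^*\|_1$ equal $3nm\rho^2(1+O(\epsilon))$.

Until the original time $\rho^{1-\alpha}n/8$, at least half of the triples have zero output. During that time,

$$\|a-a^*\|^2\ge\big(\tfrac12-O(\epsilon)\big)\|a^*\|^2,$$

which proves 1). Since $\lambda-u_i(0)\le2\rho$, we also have

$$2B(0)\le\|a^*\|^2+4\rho\|a^*\|_1\le9\|a^*\|^2.$$

Lemma 2 now proves 2). ∎

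### 4.3. Influence of α and β

The constants in Theorems 2 and 3 do not depend on $\beta$. No choice of $\beta$ as a function of $N$ removes the slowdown, including the choice $1+2/\ln N$ derived in [5].

The constructions use only (9) and the fact that $\varphi$ is odd, continuous and increasing. Both theorems therefore also hold for the finite-time system of [4], which has no $\beta$-term. For that system, the proof of Theorem 1, part 1), with $\varsigma(x)=x^\alpha$ gives the finiteness of $T$ needed in the last step.

## 5. Conclusion

The signed power that makes a single neuron settle in finite time also allows other neurons to hold it below threshold. As a result, for fixed $\alpha,\beta,\lambda$, the worst-case settling time of (3) over dictionaries with $\Phi^T\Phi\succeq I$ is $2^{\Theta(N)}$. For unit-norm columns with $\Phi^T\Phi\succeq\frac12I$, it lies between constant multiples of $N/\ln^2N$ and $N^{1+1/\alpha}\ln N$. We have not determined the exact exponent in the normalized case, nor whether the same lower bounds hold from $u(0)=0$.
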